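# A DIRECT PROOF OF CONVERGENCE OF THE DUAL SPLITTING METHOD FOR A CLASS OF EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a solvable finite-dimensional primal-dual system of equilibrium problems with continuous convex data, a strongly monotone bifunction, Lipschitz constraints and a monotone right-hand side. Konnov proved that the dual splitting method converges for this system when the stepsizes stay in a compact part of an explicit interval. We give a shorter proof with the same assumptions, stepsizes and conclusions. An iteration is written as one inequality, which yields both the descent estimate and the optimality of the limit. The proof needs no co-coercivity of the dual mapping, no continuity of the primal solution mapping and no convergence theorem for splitting methods.

*Mathematics Subject Classification.* 90C33, 90C47, 49M29.

*Key words and phrases.* Equilibrium problems, primal-dual system, splitting method, Fejér monotonicity.

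## 1. Introduction

Let $X$ be a nonempty closed convex set in $R^n$. A function $\Phi : X \times X \to R$ which vanishes on the diagonal is called an *equilibrium bifunction*, and the associated *equilibrium problem* (EP) asks for a point $x^* \in X$ with

$$\Phi(x^*, x) \geq 0 \quad \forall x \in X. \tag{1}$$

Optimization problems, saddle point problems and variational inequalities can all be put in this form; see [1].

Konnov [2] studied a primal-dual extension of (1), in which a pair $(x^*, y^*) \in X \times Y$ has to satisfy

$$\Phi(x^*, x) + \langle y^*, H(x) - H(x^*)\rangle \geq 0 \quad \forall x \in X, \tag{2}$$

$$\langle G(y^*) - H(x^*), y - y^*\rangle \geq 0 \quad \forall y \in Y. \tag{3}$$

Here $Y \subseteq R^m_+$ is a set of multipliers, $H$ describes the constraints, and $G$ gives their right-hand sides. The system covers inverse optimization as well as network and economic equilibrium models. The main result of [2], its Theorem 3.1, states that a method of Uzawa type, implicit in $G$, converges under the assumptions and the stepsize rule recalled below.

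That proof eliminates $x$, shows that the resulting dual mapping is co-coercive, and applies Tseng's theorem on forward-backward splitting [3, Proposition 1]. A further Lipschitz estimate then recovers the primal variables. Forward-backward splitting has since been analyzed by direct estimates ([4], and [5, Theorem 9.6] for gradients), by averaged operators [6, Theorem 26.14], by approximate resolvents [7, Section 5] and by projections onto half-spaces [8, Section 8]. These approaches start from a co-coercive mapping, so substituting one of them for Tseng's theorem leaves the passage to the dual problem and back in place.

Our aim is to remove this passage. We add (2) and (3) to form one EP, and observe that the staggered pair of iterates $(x^k, y^{k+1})$ solves it up to a scalar product with $y^{k+1} - y^k$. Testing this inequality at a solution shows at once that $x^k$ converges and that $y^{k+1} - y^k \to 0$. Passing to the limit in the same inequality finishes the proof.

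The individual devices are known. Keeping the primal error in the estimate for the multipliers comes from the classical analysis of Uzawa's method [9, Chapter VII]. An iteration is written as a perturbed primal-dual inequality in the analysis of alternating direction methods; see [10, 11]. Completing a square as in [4] and the closing Fejér argument are standard. Our contribution is to combine them into a proof of Konnov's theorem that requires no analysis of the dual problem.

## 2. Primal-Dual Equilibrium Problem

We begin with terminology. Let $V$ be a nonempty subset of a finite-dimensional Euclidean space.

(i) A mapping $Q$ from $V$ to this space is *monotone* if $\langle Q(u) - Q(v), u - v\rangle \geq 0$ for all $u, v \in V$.

(ii) An equilibrium bifunction $h : V \times V \to R$ is *strongly monotone* with modulus $\sigma > 0$ if $h(u,v) + h(v,u) \leq -\sigma\|u - v\|^2$ for all $u, v \in V$.

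Our assumptions are those of [2].

**(A1)** *The sets $X \subseteq R^n$ and $Y \subseteq R^m_+$ are nonempty, closed and convex.*

**(A2)** *The equilibrium bifunction $\Phi$ is continuous on $X \times X$ and convex in its second argument.*

**(A3)** *The mapping $H : X \to R^m$ has convex components and Lipschitz constant $L_H$.*

**(A4)** *The mapping $G : R^m_+ \to R^m$ is continuous and monotone.*

**(A5)** *The bifunction $\Phi$ is strongly monotone, with modulus $\tau > 0$.*

Put $W = X \times Y$. For $w = (x,y)$ and $w' = (x',y')$ in $W$, define

$$\Psi(w, w') = \Phi(x,x') + \langle G(y), y' - y\rangle + \langle y, H(x')\rangle - \langle y', H(x)\rangle. \tag{4}$$

Thus $\Psi(w^*, w)$ is the sum of the left-hand sides of (2) and (3).

**Proposition 2.1.** *A pair $w^* = (x^*, y^*) \in W$ solves (2), (3) if and only if*

$$\Psi(w^*, w) \geq 0 \quad \forall w \in W. \tag{5}$$

*Under* **(A4)** *and* **(A5)**, *every such pair satisfies*

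$$\Psi(w, w^*) \leq -\tau\|x - x^*\|^2 \quad \forall w = (x,y) \in W. \tag{6}$$

*Proof.* The sum of (2) and (3) is (5), and the choices $y = y^*$ and $x = x^*$ in (5) return (2) and (3). In $\Psi(w,w^*) + \Psi(w^*,w)$ the terms containing $H$ cancel, so this sum is at most $-\tau\|x - x^*\|^2$ by **(A4)** and **(A5)**. Together with (5), this gives (6). □

The next fact serves only to make the method and the dual problem well defined. It is standard and is used in [2] without proof. For completeness we include the usual argument, which goes back to Minty [12] and to Blum and Oettli [1].

**Proposition 2.2.** *Let $V$ be nonempty, closed and convex. Let $h : V \times V \to R$ be a continuous equilibrium bifunction which is convex in its second argument and strongly monotone with modulus $\sigma$. Then exactly one point $u^* \in V$ satisfies $h(u^*, v) \geq 0$ for all $v \in V$.*

*Proof.* Two solutions $u, v$ satisfy $0 \leq h(u,v) + h(v,u) \leq -\sigma\|u - v\|^2$, so they coincide. For existence, set

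$$g(v,u) = h(v,u) + \tfrac{\sigma}{2}\|u - v\|^2, \qquad S(v) = \{u \in V \mid g(v,u) \leq 0\}.$$

Let $-M$ be the minimum of $h(v,\cdot)$ over the points of $V$ within distance 1 of $v$. By convexity, $h(v,u) \geq -M\|u - v\|$ whenever $\|u - v\| \geq 1$. Hence the closed set $S(v)$ is compact.

Given $v^1, \dots, v^s \in V$, let $A$ be the matrix with entries $a_{ij} = g(v^i, v^j)$, and let $\Delta$ be the unit simplex in $R^s$. Since $a_{ij} + a_{ji} \leq 0$, von Neumann's minimax equality [13], which holds for every real matrix, gives

$$\min_{\lambda \in \Delta}\max_{\mu \in \Delta}\langle \mu, A\lambda\rangle = \max_{\mu \in \Delta}\min_{\lambda \in \Delta}\langle \mu, A\lambda\rangle \leq \max_{\mu \in \Delta}\langle \mu, A\mu\rangle \leq 0.$$

So $A\lambda \leq 0$ for some $\lambda \in \Delta$, and by convexity $\sum_j \lambda_j v^j$ lies in every $S(v^i)$. By compactness, all the sets $S(v)$ have a common point $u^*$. In particular, $h(\cdot, u^*) \leq 0$ on $V$. For $v \in V$, $t \in (0,1)$ and $v_t = (1-t)u^* + tv$, we obtain

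$$0 = h(v_t, v_t) \leq (1-t)h(v_t, u^*) + t\,h(v_t, v) \leq t\,h(v_t, v).$$

Dividing by $t$ and letting $t \to 0$ gives $h(u^*, v) \geq 0$. □

## 3. Dual Splitting Method

The method of [2] starts from any $y^0 \in Y$. Given $y^k$ and a stepsize $\gamma_k > 0$, it determines $x^k \in X$ and then $y^{k+1} \in Y$ from

$$\Phi(x^k, x) + \langle y^k, H(x) - H(x^k)\rangle \geq 0 \quad \forall x \in X, \tag{7}$$

$$\langle G(y^{k+1}) - H(x^k) + \gamma_k^{-1}(y^{k+1} - y^k),\, y - y^{k+1}\rangle \geq 0 \quad \forall y \in Y. \tag{8}$$

Under **(A1)**–**(A5)** each of these problems has a unique solution, by Proposition 2.2 with $\sigma = \tau$ and $\sigma = 1/\gamma_k$ respectively. The convexity required for (7) holds because $y^k \geq 0$.

Following [2], write $X(y)$ for the solution of (7) with $y \in Y$ in place of $y^k$, and put $F(y) = -H(X(y))$. Then $x^k = X(y^k)$, and (8) is the splitting iteration of [2] for the *dual variational inequality*

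$$y^* \in Y, \qquad \langle G(y^*) + F(y^*), y - y^*\rangle \geq 0 \quad \forall y \in Y. \tag{9}$$

The following statement is [2, Theorem 3.1].

**Theorem 3.1.** *Suppose that* **(A1)**–**(A5)** *hold, that system (2), (3) has a solution, and that*

$$0 < \gamma' \leq \gamma_k \leq \gamma'' < 2\tau/L_H^2, \qquad k = 0, 1, \dots \tag{10}$$

*Then the sequence $\{(x^k, y^k)\}$ defined by (7), (8) converges to a solution of (2), (3), and the limit of $\{y^k\}$ solves (9).*

*Proof.* Put $w^k = (x^k, y^{k+1})$ and $d^k = y^{k+1} - y^k$. Substituting $y^k = y^{k+1} - d^k$ in (7) and adding (8), we get

$$\Psi(w^k, w) + \langle d^k,\, H(x^k) - H(x) + \gamma_k^{-1}(y - y^{k+1})\rangle \geq 0 \quad \forall w = (x,y) \in W. \tag{11}$$

Let $w^* = (x^*, y^*)$ be any solution, and put $e_k = \|x^k - x^*\|$. Using (11) at $w = w^*$, together with (6) and $\|H(x^k) - H(x^*)\| \leq L_H e_k$, we have

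$$\begin{aligned}
\|y^k - y^*\|^2 - \|y^{k+1} - y^*\|^2 &= \|d^k\|^2 + 2\langle d^k, y^* - y^{k+1}\rangle \\
&\geq \|d^k\|^2 - 2\gamma_k L_H e_k\|d^k\| + 2\gamma_k\tau e_k^2 \\
&= \big(\|d^k\| - \gamma_k L_H e_k\big)^2 + \gamma_k(2\tau - \gamma_k L_H^2)\,e_k^2.
\end{aligned} \tag{12}$$

The last coefficient is at least $\gamma'(2\tau - \gamma''L_H^2) > 0$. Hence $\|y^k - y^*\|$ is nonincreasing, the left-hand side of (12) tends to zero, and therefore $x^k \to x^*$ and $d^k \to 0$.

The bounded sequence $\{w^k\}$ thus has a limit point $\bar w = (x^*, \bar y) \in W$. For fixed $w$, the scalar product in (11) tends to zero, since its second factor is bounded. Continuity of $\Psi$ gives $\Psi(\bar w, w) \geq 0$, so $\bar w$ solves (2), (3).

We may therefore take $w^* = \bar w$ in (12). Then $\|y^k - \bar y\|$ is nonincreasing and tends to zero along a subsequence, so $y^k \to \bar y$. Finally, (2) at $\bar w$ says that $x^* = X(\bar y)$, and so (3) at $\bar w$ is (9). □

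Let us compare this with the argument through the dual problem. That argument establishes

(a) co-coercivity of $F$ [2, Propositions 2.2 and 2.3];

(b) a descent estimate for forward-backward splitting;

(c) optimality of the limit points, using continuity of $F$;

(d) Lipschitz continuity of $X(\cdot)$, to obtain convergence of $\{x^k\}$ [2, Lemma 3.1].

Steps (b) and (c) are imported in [2] from [3], and they are the steps treated in [4]–[8]. Above, they are two uses of the single inequality (11), while (a) and (d) do not occur. The reason is that (a) discards information: it replaces $\tau\|x^k - x^*\|^2$ by the smaller quantity $(\tau/L_H^2)\|F(y^k) - F(y^*)\|^2$. Step (d) then serves to regain control of $x^k$, whereas (12) never gives it up.

In fact, the proof still works in cases where (a) and (d) are false. Suppose only that $X$ and $Y$ are closed, the equilibrium bifunction $\Phi$ and the mapping $G$ are continuous, $H$ has Lipschitz constant $L_H$, the system is solvable, and (6) holds at each solution. The same lines show that any sequence satisfying (7), (8) and (10) converges to a solution of (2), (3).

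For example, take $X = R$, $Y = R_+$, $H(x) = x$, $G = 0$ and

$$\Phi(x,x') = q(x)(x' - x), \qquad q(x) = x(2 + \sin x) - 1.$$

System (2), (3) reads $y^* = -q(x^*) \geq 0$, $x^* \leq 0$, $x^*y^* = 0$, and its only solution is $w^* = (0,1)$. Since $\Psi(w, w^*) = -x^2(2 + \sin x)$, inequality (6) holds with $\tau = 1$. Problem (7) is the equation $q(x^k) = -y^k$, which is always solvable. For $y^k = 1 + 9\pi/2$ it is solved by both $-3\pi/2$ and $-9\pi/2$. So $X(\cdot)$ and $F$ are not even single-valued, yet the method converges under (10) whichever roots are chosen.

## 4. Application to Inverse Optimization Problems

In the inverse optimization problem of [2, Section 4], condition (2) is replaced by

$$x^* \in \arg\min\{\varphi(x) + \langle y^*, H(x)\rangle \mid x \in X\}. \tag{13}$$

Here $\varphi$ is *strongly convex* with modulus $\tau > 0$, that is, $\varphi - \frac{\tau}{2}\|\cdot\|^2$ is convex. The bifunction $\varphi(x') - \varphi(x)$ is not strongly monotone. For this reason [2] passes to gradients, and remarks that differentiability can be dropped. Subtracting a quadratic term handles the smooth and nonsmooth cases together.

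**Proposition 4.1.** *Suppose that* **(A1)**, **(A3)**, **(A4)** *and (10) hold, that $\varphi : X \to R$ is continuous and strongly convex with modulus $\tau$, and that system (13), (3) has a solution. Starting from $y^0 \in Y$, let $x^k$ minimize $\varphi + \langle y^k, H(\cdot)\rangle$ on $X$, and let $y^{k+1}$ solve (8). Then $\{(x^k, y^k)\}$ converges to a solution of (13), (3).*

*Proof.* The bifunction

$$\Phi(x,x') = \varphi(x') - \varphi(x) - \tfrac{\tau}{2}\|x' - x\|^2$$

satisfies **(A2)** and **(A5)**. Fix $y \in Y$ and $\tilde x \in X$, and consider the convex function $\psi(x) = \Phi(\tilde x, x) + \langle y, H(x) - H(\tilde x)\rangle$, which vanishes at $\tilde x$. If $\psi \geq 0$ on $X$, then $\tilde x$ minimizes $\varphi + \langle y, H(\cdot)\rangle$. Conversely, if $\tilde x$ is a minimizer, then for $x \in X$ and $t \in (0,1)$,

$$t\,\psi(x) \geq \psi(\tilde x + t(x - \tilde x)) \geq -\tfrac{\tau}{2}t^2\|x - \tilde x\|^2.$$

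Dividing by $t$ and letting $t \to 0$ gives $\psi(x) \geq 0$. Hence (13) is equivalent to (2), the rule for $x^k$ is equivalent to (7), and Theorem 3.1 applies. □
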